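# The exact efficiency bound for parameter estimation in misspecified ordinary differential equations via Lie brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter estimation in a partially observed Ordinary Differential Equation (ODE) whose right-hand side contains an unknown square integrable error of fixed size. Tracking estimators fit this error by optimal control, but their published theory concerns well-specified models. We show that the classical semiparametric information bound is in general not attainable under misspecification. Undetectable oscillations of the error move the state along the Lie brackets of the generalized Legendre–Clebsch condition. Under identifiability and a commutation condition, the exact asymptotic minimax variance is the information bound of the linearized model with these brackets added as unknown inputs. We construct an estimator that attains it. We also prove that the tracking estimator attains the classical bound on a neighbourhood if and only if some estimator does. Examples show that the loss of efficiency can be absent, finite or infinite.

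## 1. Introduction

Consider an ODE model with an unknown error term,
$$
\dot x(t)=f(t,x(t))+G(t,x(t))u(t),\qquad x(0)=\xi,\qquad t\in[0,1]. \tag{1}
$$
The state $x$ lies in $\mathbb R^d$ and includes the constant parameter $\theta$ among its coordinates, with $\dot\theta=0$. The $d\times q$ matrix $G$, with columns $g_1,\dots,g_q$, specifies which equations may be wrong. The function $u\in L^2([0,1],\mathbb R^q)$ is the model discrepancy. The data are
$$
Y_i=Cx(t_i)+\sigma\epsilon_i,\qquad t_i=i/n,\qquad i=1,\dots,n, \tag{2}
$$
where $C$ is a $d'\times d$ matrix, $\sigma>0$ is known and the $\epsilon_i$ are independent $N(0,I_{d'})$ vectors. Both $\xi$ and $u$ are unknown. The target $\psi=\ell^T\xi$ is a nonzero linear combination of the coordinates of $\theta$, so $\ell^Tf=0$ and $\ell^TG=0$.

The tracking estimator of Brunel and Clairon (2015), Clairon and Brunel (2018) and Clairon (2018) fits (1), for a constant matrix $G=B$, by least squares with a penalty $\lambda\|u\|^2$. Like generalized profiling (Ramsay et al., 2007), it is designed to tolerate model error. The limit theorems of Clairon (2018) assume $u=0$, and robustness is supported there by simulations. This leaves two questions. How accurately can $\psi$ be estimated when the model is wrong? Does the tracking estimator achieve that accuracy?

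The closest result for ODEs that we know is that of Xue et al. (2010). They prove asymptotic normality of a sieve estimator in a fully observed model with a time-varying coefficient, under assumptions on the solution map. In nonlinear inverse problems, $\sqrt n$-estimation can fail because the information vanishes (Nickl and Paternain, 2021). It can also fail when the information is positive (Ritov and Bickel, 1990). For example, integral functionals of a $k$-th derivative require smoothness $2k+1/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). The same mechanism operates in (1), but it may destroy only part of the information. We determine which part:

1. the attainable variance is $\sigma^2V_K$, where $V_K$ is obtained from the classical bound $V$ by treating explicit Lie brackets $K_{ij}$ as further unknown inputs;
2. one estimator attains $\sigma^2V_K$ at every regular point, and any estimator can improve on it only on a meagre set;
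3. the tracking estimator is efficient wherever $V=V_K$, with no assumption that $u$ is small or smooth.

The brackets, and the change of variables that reveals them, come from singular optimal control (Goh, 1966; Kelley et al., 1967). The drift created by oscillating inputs is also classical (Kurzweil and Jarník, 1987; Beauchard and Marbach, 2018). To our knowledge, their role in an efficiency bound is new. The lower bound uses random signs, as in Bickel and Ritov (1988). Our estimator combines multiscale constraints (Nemirovski, 2000), affine minimax estimation (Donoho, 1994) and Gaussian data splitting (Rasines and Young, 2023). The last step of the tracking analysis follows the score argument of Mammen and van de Geer (1997).

Section 2 defines the estimators and the two bounds. Section 3 states the conditions and results, and Section 4 gives examples. All proofs are in the supplementary material that follows the conclusion.

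## 2. Model and methodology

### 2.1. The tracking estimator

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $\langle F_1,F_2\rangle_n=n^{-1}\sum_iF_1(t_i)^TF_2(t_i)$. Fix a compact set $\Xi\subset\mathbb R^d$ and any $M>0$. The parameter space is
$$\mathcal Z=\{z=(\xi,u):\xi\in\Xi,\ \|u\|\le M\},$$
with the norm topology of $\mathbb R^d\times L^2$ and interior $\mathcal Z^\circ$. Let $x_z$ solve (1) and put $y_z=Cx_z$. The tracking estimator is $\hat\psi^{T}=\psi(\hat z)$, where
$$
\hat z\in\arg\min_{z\in\mathcal Z}\ \|Y-y_z\|_n^2+\lambda\|u\|^2 . \tag{3}
$$
This is the criterion of Clairon (2018) with the ODE integrated exactly. A minimizer exists by Lemma 8. All minimizers are chosen measurably.

### 2.2. Two information bounds

For vector fields $X,Z$ put $[X,Z]=(DZ)X-(DX)Z$ and $\mathcal DX=(Df)X-(DX)f-\partial_tX$. Let $g_{i,k}=\mathcal D^kg_i$, and let $G_k$ be the matrix with these columns. Let $r\ge1$ be the number of integrations separating $u$ from the output, as specified in Section 3.1. Define
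$$
b=CG_{r-1},\qquad K_{ij}=[g_{j,r-1},g_i],\qquad K[\alpha]=\sum_{i,j}\alpha_{ij}K_{ij}. \tag{4}
$$
For $r=1$ we have $K_{ij}=[g_j,g_i]$. For $r=2$ and $G=B$ constant we have $K_{ij}=-D^2f(B_i,B_j)$.

Fields are evaluated along $x_z$ unless stated otherwise. Put $A_z=Df+\sum_iu_iDg_i$. For $\eta\in\mathbb R^d$ and square integrable $v$ and $\alpha$, define $S_z(\eta,v,\alpha)=CX$, where
$$
\dot X=A_zX+Gv+K[\alpha],\qquad X(0)=\eta. \tag{5}
$$
For $\alpha=0$ this is the linearization of (1). Define $V(z)\le V_K(z)\le\infty$ by
$$
\frac1{V(z)}=\inf_{\ell^T\eta=1,\ v}\|S_z(\eta,v,0)\|^2,\qquad
\frac1{V_K(z)}=\inf_{\ell^T\eta=1,\ v,\ \alpha}\|S_z(\eta,v,\alpha)\|^2. \tag{6}
$$
The classical semiparametric bound is $\sigma^2V(z)$. We call an estimator $\hat\psi$ *efficient at* $z$ if $\sqrt n(\hat\psi-\psi(z))$ converges in law to $N(0,\sigma^2V(z))$.

Both bounds have a dual form. The adjoint state $p$ of a function $\varphi\in L^2([0,1],\mathbb R^{d'})$ solves $-\dot p=A_z^Tp+C^T\varphi$ with $p(1)=0$. Integration by parts gives
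$$
\langle\varphi,S_z(\eta,v,\alpha)\rangle=p(0)^T\eta+\int_0^1p^T(Gv+K[\alpha])\,dt. \tag{7}
$$
Call $\varphi$ an *influence function* if $p(0)=\ell$ and $p^TG\equiv0$. Call it a *$K$-influence function* if in addition $p^TK_{ij}\equiv0$ for all $i,j$. By (7) and the Riesz theorem, $V$ and $V_K$ are the minima of $\|\varphi\|^2$ over these two classes, with $\min\emptyset=\infty$.

When $V(z)<\infty$, let $\varphi_z$ be the unique influence function of minimal norm and $p_z$ its adjoint state. Uniqueness shows that
$$
V(z)=V_K(z)\iff p_z^TK_{ij}\equiv0\ \text{ for all }i,j. \tag{8}
$$

### 2.3. A corrected estimator

Let $Z_i$ be auxiliary independent $N(0,I_{d'})$ vectors. The samples $Y_i'=Y_i+\sigma Z_i\log n$ and $Y_i''=Y_i-\sigma Z_i/\log n$ are independent. Let $\mathcal C$ be the set of $z\in\mathcal Z$ such that
$$
\Big|\sum_{i=j+1}^{j+k}\big(Y_i'-y_z(t_i)\big)\Big|\le\sqrt k\,\log^2n\qquad\text{for all }0\le j<j+k\le n.
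$$
Choose $c_0\in\mathbb R$ and $c_1,\dots,c_n\in\mathbb R^{d'}$ to minimize $\sum_{i\ge1}|c_i|^2$ subject to
$$
\sup_{z\in\mathcal C}\Big|c_0+\sum_{i=1}^nc_i^Ty_z(t_i)-\psi(z)\Big|\le\frac1{\sqrt n\log n}. \tag{9}
$$
The estimator $\tilde\psi$ is $c_0+\sum_ic_i^TY_i''$, projected on the interval $[\min_{\mathcal Z}\psi,\max_{\mathcal Z}\psi]$. If $\mathcal C$ is empty or (9) is infeasible, it is the midpoint of this interval. The construction does not use $r$ or the brackets.

## 3. Theoretical analysis

### 3.1. Required conditions

The first three conditions concern the model and are assumed throughout.

**Condition 1.** The fields $f$ and $G$ are smooth. For $z$ in any bounded subset of $\mathbb R^d\times L^2$, the solutions $x_z$ exist on $[0,1]$ and are uniformly bounded.

**Condition 2.** $CG_k=0$ identically in $(t,x)$ for $0\le k\le r-2$.

**Condition 3.** $[g_i,g_{j,k}]=0$ identically in $(t,x)$ for all $i,j$ and $0\le k\le r-2$.

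Conditions 2 and 3 are void for $r=1$. Condition 3 is automatic for $r=2$ when $G$ is constant. Section 4 gives families with arbitrary $r$.

A point $z\in\mathcal Z^\circ$ is *regular* if it satisfies the next three conditions.

**Condition 4.** The matrix $b(t,x_z(t))$ has rank $q$ for every $t$.

**Condition 5.** If $z'\in\mathcal Z$ and $y_{z'}=y_z$, then $z'=z$.

**Condition 6.** If $S_z(\eta,v,0)=0$, then $\eta=0$ and $v=0$.

Conditions 2 and 4 say that the relative degree is $r$. Conditions 5 and 6 express identifiability of the model and of its linearization.

### 3.2. Second order expansion

The appropriate distance between parameters is
$$\varrho(z,z')=|\xi'-\xi|+\sup_t\Big|\int_0^t(u'-u)\Big|,$$
which is small when $u'-u$ oscillates rapidly. For $w\in L^2([0,1],\mathbb R^q)$ and $\eta\in\mathbb R^d$ define
$$
L_z(w,\eta)=bw+Ce,\qquad\text{where}\quad\dot e=A_ze+G_rw+K[uw^T],\quad e(0)=\eta. \tag{10}
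$$
When $w$ belongs to the Sobolev space $H^r$, the *path generated by* $(w,\eta)$ is the curve $z_\tau=(\xi_\tau,u_\tau)$, $\tau\in[0,1]$, that starts at $z$ and satisfies
$$
u_\tau=u+\tau w^{(r)},\qquad\partial_\tau\xi_\tau=\sum_{k=0}^{r-1}G_k(0,\xi_\tau)w^{(r-1-k)}(0)+\eta .
$$
The symbol $\lesssim$ denotes inequality up to a constant, and $\|F\|_{r-1,\infty}=\max_{j<r}\sup_t|F^{(j)}(t)|$.

**Proposition 1.** *Suppose the path stays in a fixed bounded set, and let $\bar\varrho=\sup_\tau\varrho(z,z_\tau)$. Then $\psi(z_1)-\psi(z)=\ell^T\eta$ and*
$$
y_{z_1}-y_z=\int_0^1L_{z_\tau}(w,\eta)\,d\tau=L_z(w,\eta)+\tfrac12S_z(0,0,w^{(r)}w^T)+R, \tag{11}
$$
*where $|R(t)|\lesssim\bar\varrho\,(|w(t)|+\|w\|+|\eta|)$.*

Since $w^{(r)}$ is only bounded, the quadratic term in (11) can be as large as the linear one. A $K$-influence function is orthogonal to it.

**Proposition 2.** *The regular points form an open set on which $V<\infty$. Those with $V<V_K$ also form an open set. Each regular point has a $\varrho$-open neighbourhood $\mathcal U$ in $\mathcal Z$ with the following property. If $z,z'\in\mathcal U$, $\delta=y_{z'}-y_z$, and $\varphi$ is a $K$-influence function at $z$, then*
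$$
|\psi(z')-\psi(z)-\langle\varphi,\delta\rangle|\lesssim\|\varphi\|\,\|\delta\|\,\|\delta\|_{r-1,\infty}. \tag{12}
$$

### 3.3. The exact efficiency bound

For $a>0$ and a standard normal variable $N$, put
$$
\mathcal R_{n,a}(\hat\psi,z)=\mathbb E_z\min\{n(\hat\psi-\psi(z))^2,a\},\qquad
\mathcal R_a(z)=\mathbb E\min\{\sigma^2V_K(z)N^2,a\}.
$$
The lower bound does not require regularity.

**Proposition 3.** *For every open set $\mathcal O\subset\mathcal Z^\circ$, every $z^*\in\mathcal O$ and every $a>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{z\in\mathcal O}\mathcal R_{n,a}(\hat\psi,z)\ge\mathcal R_a(z^*).$$

**Proposition 4.** *Each regular point has a neighbourhood $\mathcal O$ such that, for every finite $a$,*
$$\limsup_{n\to\infty}\ \sup_{z\in\mathcal O,\ V_K(z)\le a}\big\{n\mathbb E_z(\tilde\psi-\psi(z))^2-\sigma^2V_K(z)\big\}\le0.$$

Together they give the first main result.

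**Theorem 5.**

*(a) For every sufficiently small open neighbourhood $\mathcal O$ of a regular point,*
$$
\lim_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{z\in\mathcal O}\ n\,\mathbb E_z(\hat\psi-\psi(z))^2=\sigma^2\sup_{z\in\mathcal O}V_K(z).
$$

*(b) At every regular point, $\limsup_nn\mathbb E_z(\tilde\psi-\psi(z))^2\le\sigma^2V_K(z)$.*

*(c) For any sequence of estimators $\hat\psi_n$ there is a meagre subset of $\mathcal Z^\circ$ outside which $\limsup_n\mathcal R_{n,a}(\hat\psi_n,z)\ge\mathcal R_a(z)$ for all $a\in\mathbb N$. Outside this set, $\limsup_nn\mathbb E_z(\hat\psi_n-\psi(z))^2\ge\sigma^2V_K(z)$, and $\hat\psi_n$ is not $\sqrt n$-consistent where $V_K(z)=\infty$.*

**Remark.** The quantity $1/V_K$ is the limit, as $\lambda\to0$, of the minimum of $\|S_z(\eta,v,\alpha)\|^2+\lambda(\|v\|^2+\|\alpha\|^2)$ subject to $\ell^T\eta=1$. This is a linear-quadratic problem. It is solved by the Riccati equations used for tracking, with the columns $K_{ij}$ appended to the control matrix.

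### 3.4. Asymptotic analysis of the tracking estimator

Take $\lambda=\Lambda n^{-2r/(2r+1)}$ with $\Lambda$ fixed, and put $h=\lambda^{1/(2r)}$. Then $n^{-1/2}$ has the order of $h^{r+1/2}$. Standard bounds give exactly this order for the right side of (12), so the small $o$ in the next statement is essential.

**Proposition 6.** *Each regular point has a neighbourhood $\mathcal O$ and a constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and any true value $z\in\mathcal O$,*
$$\|y_{\hat z}-y_z\|=O_p(h^r),\qquad\|y_{\hat z}-y_z\|_{r-1,\infty}=o_p(h^{1/2}).$$

**Theorem 7.** *Let $\mathcal O$ be a sufficiently small open neighbourhood of a regular point, and let $\Lambda\ge\Lambda_0$. At every $z\in\mathcal O$ with $V(z)=V_K(z)$, the function $\varphi_z$ is continuous and*
$$
\sqrt n\,(\hat\psi^T-\psi(z))=\frac\sigma{\sqrt n}\sum_{i=1}^n\varphi_z(t_i)^T\epsilon_i+o_p(1). \tag{13}
$$
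*Moreover, the following statements are equivalent:*

1. *some estimator is efficient at every point of $\mathcal O$;*
2. *the tracking estimator is efficient at every point of $\mathcal O$;*
3. *$p_z^TK_{ij}\equiv0$ for all $z\in\mathcal O$ and all $i,j$.*

## 4. Examples

### 4.1. Models without loss

If $G=B$ is constant and $CB$ has rank $q$, then $r=1$ and $K=0$ for every $f$. Suppose instead that $G$ is constant and the dynamics are linear in the state for each $\theta$. Then $G_k$ depends only on $(t,\theta)$ and has no $\theta$-component, so Condition 3 holds and $K=0$ for every $r$. In both cases the tracking estimator is efficient at regular points.

### 4.2. Functional parameters

Let $\dot x=F(t,x,\theta,\vartheta(t))$ with $\vartheta\in H^s$, and suppose $\vartheta$ reaches the output after $m\ge1$ integrations. Append $\vartheta,\dots,\vartheta^{(s-1)}$ to the state and set $u=\vartheta^{(s)}$, so that $r=s+m$. Clairon (2018) uses this extension with $s=2$.

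The fields $G_0,\dots,G_{s-1}$ are constant and $G_s=\partial_\vartheta F$. For $1\le k<s$, the highest derivative of $\vartheta$ in $G_{s+k}$ occurs in the term $(-1)^k(\partial_\vartheta^2F)\vartheta^{(k)}$. Hence Condition 3 holds for $s\ge m$. If $s>m$, then $K=0$ and tracking is efficient at regular points. If $s=m$, then $K_{ij}=(-1)^s\partial^2F/\partial\vartheta_i\partial\vartheta_j$.

### 4.3. A vehicle with unknown steering

Consider
$$\dot x_1=\theta\cos x_4,\qquad\dot x_2=\theta\sin x_4,\qquad\dot x_3=\rho\theta,\qquad\dot x_4=u.$$
We observe the position $(x_1,x_2)$ and an odometer $x_3$ of known gain $\rho$, and we estimate the speed $\theta$. If $\theta>0$ and $|x_4(0)|<\pi$ on $\Xi$, every point of $\mathcal Z^\circ$ is regular with $r=2$.

Here $K=\theta(\cos x_4,\sin x_4,0,0)^T$, so $\alpha=-1/\theta$ cancels the effect of a unit change of speed on the position. Since $\min_c\int_0^1(t-c)^2dt=1/12$,
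$$V_K=\frac{12}{\rho^2}\ \text{ everywhere},\qquad V=\frac{12}{1+\rho^2}\ \text{ at }u=0.$$
The positions thus contribute Fisher information that cannot be used. The ratio $V_K/V$ takes every value in $(1,\infty]$.

### 4.4. Complete loss of information

Suppose the columns of $b$ and the vectors $CK_{ij}$ span $\mathbb R^{d'}$ at every time. Then $V_K=\infty$ for every $\ell$. Indeed, for a $K$-influence function, differentiating $p^TG=0$ a total of $r$ times and $p^TK_{ij}=0$ once gives $|\varphi|\lesssim(1+|u|)|p|$. Gronwall's lemma and $p(1)=0$ then force $p=0$, contradicting $p(0)=\ell$.

For example, take one constant error direction $B$, two sensors and $r=2$. If $C(Df)B$ and $CD^2f(B,B)$ are linearly independent along the trajectory, then $V_K=\infty$ for every parameter, even at regular points.

## 5. Conclusion

Under model error, the attainable precision depends on the linearized ODE together with one family of Lie brackets. When the efficient adjoint state annihilates these brackets, the tracking estimator is efficient. Otherwise the classical bound is unattainable, and $\tilde\psi$ attains the bound that replaces it.

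The upper bounds require an identifiable discrepancy, which excludes $G=I_d$, and a common relative degree for all error directions. They concern exact optimizers, and we make no claim about computing time. When a bracket of lower order violates Condition 3, Proposition 3 still applies with a smaller $r$, but we have no matching upper bound.

# Supplementary material

## S1. Notation

Let $\Phi_z$ be the fundamental matrix of $A_z$, and put $\|F\|_{1,1}=\sup|F|+\int|\dot F|$. The function $e$ in (10) and its basic bound are
$$
e_z(w,\eta)(t)=\Phi_z(t)\Big\{\eta+\int_0^t\Phi_z^{-1}\big(G_rw+K[uw^T]\big)\Big\},\qquad
\|e_z(w,\eta)\|_{1,1}\lesssim|\eta|+\int_0^1(1+|u|)|w|. \tag{14}
$$
If $w$ is bounded, then $e_z(w,\eta)\in H^1$. Lemmas 8–10 are in Section S6.

## S2. Second order expansion

**Proof of Proposition 1.** By induction $\ell^TG_k=0$, so $\partial_\tau\psi(z_\tau)=\ell^T\eta$. For any field $X$,
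$$\frac d{dt}X(t,x_z(t))=A_zX-\mathcal DX-\sum_iu_i[X,g_i].$$
By Condition 3, $\dot G_k=A_zG_k-G_{k+1}$ for $k\le r-2$, and $\dot G_{r-1}w=A_zG_{r-1}w-G_rw-K[uw^T]$. A telescoping sum now shows that
$$
X=\sum_{k=0}^{r-1}G_kw^{(r-1-k)}+e_z(w,\eta) \tag{15}
$$
solves $\dot X=A_zX+Gw^{(r)}$. By Condition 2, $CX=L_z(w,\eta)$. At $z_\tau$, the function (15) satisfies the same equation and initial condition as $\partial_\tau x_{z_\tau}$. This proves the first equality in (11).

By (14) and Lemma 8, for $z,z'$ in a bounded set,
$$
L_{z'}(w,\eta)=L_z(w,\eta)+S_z\big(0,0,(u'-u)w^T\big)+O\big(\varrho(z,z')(|w(t)|+\|w\|+|\eta|)\big). \tag{16}
$$
Take $z'=z_\tau$ and integrate over $\tau$. ∎

We record one consequence of Condition 3. By the Jacobi identity, $\mathcal D[X,Z]=[\mathcal DX,Z]+[X,\mathcal DZ]$. Induction on $k$ gives $[g_{i,k},g_{j,l}]=(-1)^k[g_i,g_{j,k+l}]$ for $k+l\le r-1$. Therefore
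$$K_{ji}=(-1)^rK_{ij}. \tag{17}$$

**Proof of Proposition 2.** Let $z^*=(\xi^*,u^*)$ be regular.

*Step 1: output derivatives.* Put $\Gamma_0=Cx$ and $\Gamma_{j+1}=\partial_t\Gamma_j+(D\Gamma_j)f$. The derivative of $(D\Gamma_j)G_k$ along $\partial_t+f$ equals $(D\Gamma_{j+1})G_k-(D\Gamma_j)G_{k+1}$. By Condition 2 and induction, $(D\Gamma_j)G_k$ vanishes for $j+k<r-1$ and equals $b$ for $j+k=r-1$. Hence
$$y_z^{(j)}=\Gamma_j\quad(j<r),\qquad y_z^{(r)}=\Gamma_r+bu. \tag{18}$$
In particular the outputs $y_z$, $z\in\mathcal Z$, are bounded in $H^r$. Linearizing (18) in the direction (15) gives, for $j<r$,
$$
L_z(w,\eta)^{(j)}=bw^{(j)}+\sum_{k<j}(D\Gamma_j)G_{r-1-k}w^{(k)}+(D\Gamma_j)e_z(w,\eta). \tag{19}
$$
By density this identity holds for all $w\in H^j$.

The triangular structure of the matrices $(D\Gamma_j)G_k$ and Condition 4 show that the columns of $G_0,\dots,G_{r-1}$ at $(0,\xi^*)$ are linearly independent. Fix a complement $E$ of their span. For $\xi$ near $\xi^*$, every solution of (5) with $\alpha=0$ then has the form (15) for a unique $(w,\eta)\in H^r\times E$.

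*Step 2: $L_{z^*}$ is injective on $L^2\times E$.* Suppose $bw+Ce=0$. Then $w$ is bounded, so $e\in H^1$. If $w\in H^j$ with $j<r$, then (19) and Condition 4 give $w^{(j)}\in H^1$. Thus $w\in H^r$, and Condition 6 gives $(w,\eta)=0$.

*Step 3: a uniform lower bound.* For every continuous path $z_\tau$ with $\|u_\tau\|\le M$ that stays sufficiently $\varrho$-close to $z^*$, we claim that
$$
\Big\|\int_0^1L_{z_\tau}(w,\eta)\,d\tau\Big\|\gtrsim\|w\|+|\eta|\qquad\text{on }L^2\times E. \tag{20}
$$
Write the integral as $\bar bw+C\bar e$, where bars denote averages over $\tau$. The matrix $\bar b$ is uniformly close to $b$ along $x_{z^*}$, so it is uniformly injective.

If the claim fails, there are paths converging uniformly to $z^*$ in $\varrho$, and pairs with $\|w_m\|+|\eta_m|=1$, such that $\bar b_mw_m+C\bar e_m\to0$. By (14) the norms $\|\bar e_m\|_{1,1}$ are bounded, so $(\bar e_m)$ is relatively compact in $L^2$. Hence so is $(w_m)$. Pass to a subsequence with $(w_m,\eta_m)\to(w,\eta)\ne0$.

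For each $\tau$ the controls converge weakly to $u^*$, while $w_m$ converges strongly. Apply (16) with $z=z^*$. The $S$ term tends to zero pointwise and boundedly, and the remainder tends to zero in $L^2$. Thus $L_{z^*}(w,\eta)=0$, contradicting Step 2.

*Step 4: joining two points.* The endpoint $\xi_1$ of a generated path is a smooth function of $\xi$ and of $(w(0),\dots,w^{(r-1)}(0),\eta)\in\mathbb R^{rq}\times E$. Its derivative in the latter variables is invertible at zero. By the inverse function theorem, any $z,z'$ in a small $\varrho$-neighbourhood $\mathcal U$ of $z^*$ are joined by a generated path with $w^{(r)}=u'-u$, $\eta\in E$ and $\bar\varrho\lesssim\varrho(z,z')$.

From (11), (14) and (20),
$$
\delta=\bar bw+C\bar e,\qquad\sup|\bar e|\lesssim\|w\|+|\eta|\lesssim\|\delta\|. \tag{21}
$$
Average (19) over $\tau$ and use induction on $j$. This gives
$$
\varrho(z,z')\lesssim\|w\|_{r-1,\infty}+|\eta|\lesssim\|\delta\|_{r-1,\infty}. \tag{22}
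$$
Now pair (11) with a $K$-influence function. By (7), the linear term gives $\ell^T\eta=\psi(z')-\psi(z)$ and the quadratic term gives zero. The remainder is bounded by (21) and (22), which proves (12).

*Step 5: openness.* By Condition 5 and the $\varrho$-compactness of $\mathcal Z$, there is $\gamma>0$ such that
$$z\in\mathcal Z,\quad\|y_z-y_{z^*}\|<2\gamma\quad\Longrightarrow\quad z\in\mathcal U. \tag{23}$$
Together with (22), this gives Condition 5 near $z^*$. Condition 4 is open, and (20) for constant paths gives Condition 6.

Inequality (20) also gives $V(z)<\infty$ and shows that $L_z(L^2\times E)$ is closed. Hence $\varphi_z$ lies in this range and equals $L_z(L_z^*L_z)^{-1}(0,\ell_E)$, where $\ell_E$ is the orthogonal projection of $\ell$ on $E$. By (16), $z\mapsto L_z$ is continuous in operator norm. So $\varphi_z$ and $p_z$ depend continuously on $z$, and (8) shows that $\{V<V_K\}$ is open among regular points. ∎

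## S3. Lower bound

**Proof of Proposition 3.** All fields and operators are taken at $z^*$. Fix $(\eta,v,\alpha)$ with $\ell^T\eta=1$ and $\alpha$ continuous, and write $S=S_{z^*}(\eta,v,\alpha)$. Let $\zeta^{(r)}=v$ with zero initial data. Fix $T>0$ and let $|\mu|\le T/\sqrt n$. In this proof
$$h=1/\lceil(\sqrt n/\log n)^{1/r}\rceil,\qquad\text{so that}\quad h^r\sim n^{-1/2}\log n .$$

*Step 1: the prior.* Choose $\beta,\tilde\beta\in C_c^\infty((0,1),\mathbb R^q)$ with $\int\beta^{(r)}\tilde\beta^T=I_q$. For instance, take $\beta$ with orthonormal $r$-th derivatives and $\tilde\beta=\beta^{(r)}$. Let $s_k$ be independent uniform signs. On the cell $[kh,(k+1)h]$ set
$$
w_0(t)=s_k\big\{\kappa h^r\beta(t/h-k)+\kappa^{-1}\mu\,\alpha(kh)^T\tilde\beta(t/h-k)\big\}.
$$
Put $w=\mu\zeta+w_0$ and $z=(\xi^*+\mu\eta,\ u^*+w^{(r)})$. This is the endpoint of the path generated by $(w,\mu\eta)$.

We have $\|w^{(r)}\|\le\kappa\|\beta^{(r)}\|+o(1)$. Fix $\kappa>0$ so small that $z\in\mathcal O$ for all signs, all $\mu$ and all large $n$. Also $\psi(z)=\psi(z^*)+\mu$, $\sup|w|\lesssim h^r$ and $\bar\varrho\lesssim h$.

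*Step 2: the output.* We evaluate (11), uniformly in $t$ and $\mu$. Its remainder is $O(h^{r+1})$. Its linear term is
$$\mu S_{z^*}(\eta,v,0)+bw_0+Ce_{z^*}(w_0,0).$$
By (14), the last summand is a sum of independent centred terms. Their total variance is at most a constant times
$$\sum_kh^{2r}\Big(\int_{kh}^{(k+1)h}(1+|u^*|)\Big)^2\lesssim h^{2r+1}.$$

In the quadratic term, $\mu vw^T$ contributes $O(\mu h^r)$. After one integration by parts, $\mu w_0^{(r)}\zeta^T$ contributes $O(\mu h)$. The remaining product $w_0^{(r)}w_0^T$ is $O(h^r)$ and does not depend on the signs. Its average on cell $k$ is
$$
\kappa^2h^rP+\mu\{\alpha(kh)+(-1)^r\alpha(kh)^T\}+O(\mu^2h^{-r}),\qquad P=\int\beta^{(r)}\beta^T .
$$
The functions $\Phi^{-1}K_{ij}$ are Hölder of order $1/2$. Replacing the product by its cell averages therefore costs $O(h^{r+1/2})$. By (17), $K[\alpha+(-1)^r\alpha^T]=2K[\alpha]$. All errors above are $o(n^{-1/2})$, so
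$$
y_z=m_n+\mu S+bw_0+R',\qquad\sup_t\mathbb E|R'(t)|^2=o(1/n), \tag{24}
$$
where $m_n=y_{z^*}+\frac12\kappa^2h^rS_{z^*}(0,0,P)$ depends on neither $\mu$ nor the signs.

*Step 3: the oscillations are undetectable.* Two Gaussian laws with covariance $\sigma^2I$ are at total variation distance at most $\sigma^{-1}$ times the distance between their means. Deleting $R'$ thus changes the law of the data, averaged over the signs, by $o(1)$.

Let $d_k$ be the sum of $|bw_0(t_i)|^2/\sigma^2$ over cell $k$. Then $d_k\lesssim nh^{2r+1}\lesssim h\log^2n$. The $\chi^2$ divergence of the sign mixture from the Gaussian law with mean $m_n+\mu S$ is
$$\prod_k\cosh d_k-1\le\exp\Big(\tfrac12\sum_kd_k^2\Big)-1=O(h\log^4n)\to0 .$$

*Step 4: conclusion.* The loss is bounded. Up to $o(1)$, the minimax risk over $\mathcal O$ is therefore at least that of estimating $\mu$ from the observations $m_n(t_i)+\mu S(t_i)+\sigma\epsilon_i$.

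Fix a finite $s<\sigma/\|S\|$. Since $\|S\|_n\to\|S\|$, this experiment is eventually less informative than one observation from $N(\sqrt n\mu,s^2)$. For a normal mean in $[-T,T]$ and the loss $\min(x^2,a)$, the minimax risk tends to $\mathbb E\min(s^2N^2,a)$ as $T\to\infty$ (van der Vaart, 1998, Chapter 8). Let $T\to\infty$ and then $s\uparrow\sigma/\|S\|$. Finally let $\|S\|^2$ approach $1/V_K(z^*)$, which is possible because continuous functions $\alpha$ are dense. ∎

## S4. Upper bound

**Proof of Proposition 4.** A union bound gives $\mathbb P_z(z\notin\mathcal C)\lesssim n^2e^{-c\log^2n}=o(1/n)$ for some $c>0$, uniformly in $z$. The estimator is bounded, so this event is negligible.

Suppose $z,z'\in\mathcal C$. Put $\delta=y_{z'}-y_z$ and $\omega=n^{-1/2}\log^2n$. By (18), $\delta$ is bounded in $H^r$, so its Riemann sums have error $O(1/n)$. Hence $|\int_J\delta|\lesssim\omega|J|^{1/2}$ for every interval $J$ of length at least $1/n$.

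Apply Lemma 9 first on intervals of length $\omega^{1/r}$. Apply it again, with $j=0$, on a partition into intervals of length comparable to $\omega^{2/(2r+1)}$, and sum the squares. We obtain
$$\|\delta\|_{r-1,\infty}\lesssim\omega^{1/(2r)},\qquad\|\delta\|\lesssim\omega^{2r/(2r+1)}.$$
The product of these bounds is $\omega^{1+1/(2r(2r+1))}=o(n^{-1/2}/\log n)$.

Take $\mathcal O=\{z\in\mathcal Z^\circ:\|y_z-y_{z^*}\|<\gamma\}$. If $z\in\mathcal O\cap\mathcal C$ and $n$ is large, then $\mathcal C\subset\mathcal U$ by (23). Let $\varphi$ be a $K$-influence function at $z$ with $\|\varphi\|^2=V_K(z)\le a$. Consider
$$c_i=\int_{(i-1)/n}^{i/n}\varphi,\qquad c_0=\psi(z)-\sum_ic_i^Ty_z(t_i).$$
Then $\sum_ic_i^T\delta(t_i)=\langle\varphi,\delta\rangle+O(1/n)$. By (12), these coefficients satisfy (9) for all large $n$, uniformly in $z$. They also satisfy $\sum_{i\ge1}|c_i|^2\le V_K(z)/n$, so the minimizing coefficients do as well.

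Conditionally on $Y'$, the estimator before projection has bias at most $1/(\sqrt n\log n)$. Its variance is at most $\sigma^2(1+\log^{-2}n)V_K(z)/n$. Projection does not increase the error. ∎

**Proof of Theorem 5.** Part (b) follows from Proposition 4. For (a), apply Proposition 3 at each point of $\mathcal O$ and let $a\to\infty$. Proposition 4 gives the reverse inequality when $\sup_{\mathcal O}V_K$ is finite.

For (c), note that $z\mapsto\mathcal R_{n,a}(\hat\psi_n,z)$ is continuous. For integers $a,m$ and rational $c$, the set
$$F_{a,m,c}=\{z\in\mathcal Z^\circ:\mathcal R_{n,a}(\hat\psi_n,z)\le c\ \text{ for all }n\ge m\}$$
is relatively closed. By Proposition 3, $\mathcal R_a\le c$ on its interior. A point at which $\limsup_n\mathcal R_{n,a}<\mathcal R_a$ therefore lies on the boundary of one of these sets. There are countably many such boundaries, and each is nowhere dense.

The last assertions follow by letting $a\to\infty$. Indeed, $\sqrt n$-consistency would give $\limsup_n\mathcal R_{n,a}=o(a)$, whereas $\mathcal R_a=a$ when $V_K=\infty$. ∎

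## S5. Asymptotic normality of the tracking estimator

Here $h=\lambda^{1/(2r)}$ and $\nu=\Lambda^{-(2r+1)/(4r)}\le1$, so that $(nh)^{-1/2}=\nu h^r$. Write $\delta=y_{\hat z}-y_z$, $v=\hat u-u$ and $\varrho=\varrho(z,\hat z)$. Inequalities hold with probability tending to one. In the next proof their constants do not depend on $\Lambda$, on $z\in\mathcal U$ or on the cutoff $\chi$.

**Proof of Proposition 6.**

*Step 1: a global bound.* Comparing $\hat z$ with $z$ in (3) gives
$$\|\delta\|_n^2+\lambda\|v\|^2\le2\sigma\langle\epsilon,\delta\rangle_n-2\lambda\langle u,v\rangle. \tag{25}$$
Since $\delta$ is bounded in $H^1$, Lemma 10 gives $\|\delta\|=o_p(1)$. Compactness and Condition 5 imply $\varrho=o_p(1)$. Hence $\hat z\in\mathcal U$, and $\langle F,v\rangle=o_p(1)$ for each fixed $F\in L^2$. By (18),
$$|\delta^{(r)}|\lesssim|v|+\varrho(1+|u|). \tag{26}$$

Put $Q=\|\delta\|+h^r\|v\|$. With the norm $\|\cdot\|_h$ of Lemma 10, Lemma 9 gives $\|\delta\|_h\lesssim Q+o_p(h^r)$. Then (25) and Lemma 10 yield $Q^2\lesssim\nu h^rQ+o_p(h^{2r})$. Therefore
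$$\|\delta\|_h+\|\delta\|_n+h^r\|v\|\lesssim\nu h^r. \tag{27}$$

Choose $\mathcal O\subset\mathcal U$ to consist of regular points, with $M-\|u\|$ bounded away from zero. For small $\nu$, (27) places $\hat z$ in $\mathcal Z^\circ$. By (15), stationarity at $\hat z$ reads
$$
\langle L_{\hat z}(\zeta,\eta'),\delta-\sigma\epsilon\rangle_n+\lambda\langle\hat u,\zeta^{(r)}\rangle=0\qquad\text{for all }(\zeta,\eta')\in H^r\times\mathbb R^d. \tag{28}
$$
Let $(w,\eta)$ generate the path from $z$ to $\hat z$, so that $w^{(r)}=v$. By (21), (27) and Lemma 9,
$$\|w^{(j)}\|\lesssim h^{r-j}\ \ (j\le r),\qquad\sup|w|\lesssim h^{r-1/2},\qquad|w|\lesssim|\delta|+h^r. \tag{29}$$

*Step 2: the error does not concentrate.* Fix a smooth function $\chi:[0,1]\to[0,1]$ that vanishes outside an interval $I$. Put
$$\mathcal E=\int\chi\,(|\delta|^2+\lambda|v|^2),\qquad m_I=\big\|1+|u|\big\|_{L^2(I)}\ge|I|^{1/2}.$$
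Use (28) with $(\zeta,\eta')=(\chi w,0)$. Write $L_{\hat z}(\chi w,0)=\chi\hat bw+C\hat e$, where hats denote evaluation at $\hat z$. There are three terms.

First, $\|(\chi w)^{(r)}-\chi v\|=o_p(1)$ by (29), and $\langle\chi u,v\rangle=o_p(1)$. Thus
$$\lambda\langle\hat u,(\chi w)^{(r)}\rangle=\lambda\int\chi|v|^2+o_p(\lambda).$$

Second, (29) gives $\|\chi\hat bw\|_h\lesssim h^r$ for large $n$. By (21), $\hat bw=\delta-C\bar e+O(\varrho|w|)$ with $\sup|\bar e|\lesssim h^r$. Lemma 10 then gives
$$\langle\chi\hat bw,\delta-\sigma\epsilon\rangle_n=\int\chi|\delta|^2+O(\lambda m_I)+o_p(\lambda).$$

Third, (14), (29) and the inequality $2h^r|v||\delta|\le|\delta|^2+\lambda|v|^2$ give
$$\|\hat e\|_{1,1}\lesssim\int\chi(1+|u|+|v|)|w|\lesssim h^rm_I+h^{-r}\mathcal E.$$
By (27) and Lemma 10,
$$|\langle C\hat e,\delta-\sigma\epsilon\rangle_n|\lesssim\nu h^r\|\hat e\|_{1,1}\lesssim\lambda m_I+\nu\mathcal E.$$

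Adding the three terms yields $\mathcal E\le c(\nu\mathcal E+\lambda m_I)+o_p(\lambda)$ for a constant $c$. Choose $\Lambda_0$ so that $c\nu\le1/2$. Then $\mathcal E\lesssim\lambda m_I$.

The numbers $m_I$ tend to zero uniformly as $|I|\to0$. Take finitely many cutoffs with short supports, such that every sufficiently short interval lies in one of the sets $\{\chi=1\}$. Since the supports can be arbitrarily short,
$$\sup_{|J|=h}\int_J(|\delta|^2+\lambda|v|^2)=o_p(\lambda).$$
Lemma 9 and (26) now give $\|\delta\|_{r-1,\infty}=o_p(h^{1/2})$. ∎

**Proof of Theorem 7.** Suppose $V(z)=V_K(z)$ and write $\varphi=\varphi_z$. By (8), (12) and Proposition 6,
$$\hat\psi^T-\psi(z)=\langle\varphi,\delta\rangle+o_p(n^{-1/2}). \tag{30}$$

*Step 1: smoothness of $\varphi$.* By Step 5 of the proof of Proposition 2, $\varphi=L_z(\zeta,\eta')$ for some $(\zeta,\eta')\in L^2\times E$. We have $\langle\varphi,L_z(w,0)\rangle=0$ for every $w\in H^r$. Since $p_z^TK_{ij}=0$, this means $b^T\varphi+G_r^Tp_z=0$, that is,
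$$b^Tb\,\zeta=-G_r^Tp_z-b^TCe_z(\zeta,\eta').$$
The right side is bounded, so $\zeta$ is bounded and $e_z(\zeta,\eta')\in H^1$. The same identity then gives $\zeta\in H^1$, and hence $\varphi\in H^1$.

*Step 2: the score equation.* Extend $\zeta$ to $H^1(\mathbb R)$ and mollify at scale $h$. The result $\zeta_h$ is bounded in $H^1$, with $\|\zeta_h-\zeta\|\lesssim h$ and $\|\zeta_h^{(r)}\|\lesssim h^{1-r}$. Put $\hat\varphi=L_{\hat z}(\zeta_h,\eta')$, which is bounded in $H^1$.

One integration by parts gives $S_z(0,0,v\zeta_h^T)=O(\varrho)$. Hence (16), (22) and Proposition 6 give
$$\|\hat\varphi-\varphi\|_h\lesssim\varrho+h=o_p(h^{1/2}).$$
Also $\lambda\langle\hat u,\zeta_h^{(r)}\rangle=O(h^{r+1})$. Using (27), (28) and Lemma 10,
$$
\langle\varphi,\delta\rangle=\langle\hat\varphi,\delta\rangle_n+o_p(h^{r+1/2})
=\sigma\langle\hat\varphi,\epsilon\rangle_n+o_p(h^{r+1/2})
=\sigma\langle\varphi,\epsilon\rangle_n+o_p(n^{-1/2}).
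$$
With (30), this proves (13). The leading term of (13) is Gaussian with variance $\sigma^2\|\varphi\|_n^2\to\sigma^2V(z)$.

*Step 3: the equivalence.* We have shown that statement 3 implies statement 2, which implies statement 1. If statement 3 fails, then $V<V_K$ on a nonempty open subset of $\mathcal O$, by (8) and Proposition 2. This subset is not meagre, by Baire's theorem. Theorem 5(c) shows that any estimator fails to be efficient at some of its points. ∎

## S6. Useful lemmas

**Lemma 8.** *The space $(\mathcal Z,\varrho)$ is compact, and $\varrho$-convergence in it is weak convergence. On bounded subsets of $\mathbb R^d\times L^2$, the functions $x_z$, $\Phi_z$ and $\Phi_z^{-1}$ are bounded in $H^1$ and are Lipschitz in $z$ from $\varrho$ to the uniform norm.*

*Proof.* The first statement follows from weak compactness of balls and the Arzelà–Ascoli theorem applied to primitives. The $H^1$ bounds follow from Condition 1 and Gronwall's lemma. Integration by parts gives $|\int_0^tG(s,x_z)(u'-u)\,ds|\lesssim\varrho(z,z')$. Hence
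$$|x_{z'}-x_z|(t)\lesssim\varrho(z,z')+\int_0^t(1+|u'|)\,|x_{z'}-x_z|,$$
and Gronwall's lemma applies. The triple $(x,\Phi,\Phi^{-1})$ also solves a smooth equation that is affine in $u$, so the same argument covers it. ∎

**Lemma 9.** *Divide an interval $J$ of length $h$ into equal parts $J_1,\dots,J_r$. For $F\in H^r$ and $j<r$,*
$$h^{j+1/2}\sup_J|F^{(j)}|\lesssim h^{-1/2}\max_l\Big|\int_{J_l}F\Big|+h^r\|F^{(r)}\|_{L^2(J)}.$$
*The first term on the right is at most $\|F\|_{L^2(J)}$. Moreover $h^j\|F^{(j)}\|\lesssim\|F\|+h^r\|F^{(r)}\|$ for $j\le r$ and $h\le1$.*

*Proof.* Rescale to $h=1$ and apply Taylor's formula. A polynomial of degree below $r$ is determined by its integrals over the $J_l$, because it has $r$ roots if they all vanish. Equivalence of norms in finite dimension gives the first inequality. The last follows by summing squares over a partition. ∎

**Lemma 10.** *Let $h\to0$ and $nh\to\infty$, and put $\|F\|_h=\|F\|+h\|\dot F\|$. Then*
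$$|\langle F_1,F_2\rangle_n-\langle F_1,F_2\rangle|\le(nh)^{-1}\|F_1\|_h\|F_2\|_h,\qquad
\sup_{F\ne0}\frac{|\langle\epsilon,F\rangle_n|}{\|F\|_{1,1}}=O_p(n^{-1/2}).$$
*For each fixed interval $I$, with probability tending to one, all $F\in H^1$ that vanish outside $I$ satisfy*
$$|\langle\epsilon,F\rangle_n|\lesssim|I|^{1/2}(nh)^{-1/2}\|F\|_h .$$

*Proof.* The Riemann sum error is at most $n^{-1}\int|\frac d{dt}(F_1^TF_2)|$, which gives the first bound.

For an interval $J$, let $W_J$ be $n^{-1}$ times the largest norm of the initial partial sums of the $\epsilon_i$ with $t_i\in J$. Summation by parts bounds the contribution of $J$ to $\langle\epsilon,F\rangle_n$ by $W_J(\sup_J|F|+\int_J|\dot F|)$. Taking $J=[0,1]$ and using Doob's inequality gives the second bound.

For the third, partition $[0,1]$ into cells of length between $h$ and $2h$. On each cell,
$$\sup_J|F|+\int_J|\dot F|\lesssim h^{-1/2}\big(\|F\|_{L^2(J)}+h\|\dot F\|_{L^2(J)}\big).$$
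The $W_J$ are independent and $\mathbb EW_J^4\lesssim(h/n)^2$. By Chebyshev's inequality, $\sum_{J\cap I\ne\emptyset}W_J^2\lesssim|I|/n$ with probability tending to one. The Cauchy–Schwarz inequality completes the proof. ∎
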